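# Beating the Nonparametric Rate with the Periodogram Alone: Log-Spectral Estimation for Series with Sparse Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Log-periodogram smoothers treat the ordinates as a smooth curve plus independent noise, for which the optimal squared error is $n^{-2r/(2r+1)}$. We show that, for a class of non-Gaussian series, this noise can be computed from the periodogram and removed. The series are linear processes whose i.i.d. innovations vanish with probability $1-\rho$ and otherwise follow a normal scale mixture satisfying two moment conditions, such as the normal or double exponential law. The probability $\rho$ is fixed, known, and below an absolute constant.

For non-vanishing transfer functions of Sobolev smoothness $r>1/2$, one estimator based only on the ordinates at the Fourier frequencies has squared $L^2$ error $O_P(1/n)$. If the additive constant in the log-spectrum is ignored, its squared error is $O_P(n^{-2r})$ up to logarithmic factors. The first rate is minimax, and the second is minimax up to those factors, even when the whole series is observed. The proof establishes stable Fourier phase retrieval at linear sparsity, under an unknown smooth gain, among vectors with pseudo-random support. The estimator requires a combinatorial search.

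*Key words and phrases:* Bernoulli–Gaussian process, log-spectral density, minimax rate, periodogram, phase retrieval.

## 1. Introduction

Let $X_1,\dots,X_n$ come from a real stationary series with mean zero and spectral density $f$, and put $g=\ln f$. For $x\in\mathbb R^n$, indexed by $\mathbb Z_n$, write

$$\hat x_j=n^{-1/2}\sum_{t=1}^n x_te^{-it\omega_j},\qquad \omega_j=2\pi j/n .$$

The periodogram is $I(\omega_j)=|\hat X_j|^2/(2\pi)$. Under weak dependence, any fixed number of the ratios $I(\omega_j)/f(\omega_j)$ at distinct frequencies in $(0,\pi)$ are asymptotically independent and exponential, whether or not the series is Gaussian (Brillinger (1981)). This suggests the regression of Wahba (1980),

$$\ln I(\omega_j)=g(\omega_j)+\varepsilon_j,\tag{1.1}$$

with independent log-exponential errors.

Wavelet methods for (1.1) were developed by Moulin (1994), Gao (1997) and Pensky, Vidakovic and De Canditiis (2007). The last authors knew of no lower bound for their problem. They took the Gaussian regression rate $n^{-2r/(2r+1)}$ as a benchmark, and they built the non-Gaussian shape of the errors into their estimator. Their work raises a question: how well can $g$ be estimated from the periodogram if the entire law of the errors is used?

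For Gaussian series the benchmark is correct. The independence model is contiguous to the truth (Choudhuri, Ghosal and Roy (2004)), and the experiment is asymptotically equivalent to observing $g$ in white noise (Golubev, Nussbaum and Zhou (2010)). For non-Gaussian series, the literature shows that standard procedures keep their usual behavior; see Neumann (1996), Faÿ, Moulines and Soulier (2002) and Tang, Kirch, Lee and Meyer (2021). This does not limit what other functions of the periodogram can do.

We show that they can do much better. Suppose that only a fraction $\rho$ of the innovations are non-zero. Apart from end effects, the $n/2$ errors in (1.1) then depend on a support set and about $\rho n$ real numbers. For small $\rho$, we prove that these can be recovered from the periodogram even though $g$ is unknown. The log-spectrum can therefore be estimated at the parametric rate over nonparametric classes, and its shape essentially at the rate of noiseless sampling.

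Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 compares them with earlier work. Proofs are in the Appendix.

## 2. Model and Estimator

We write $L=\ln n$. For vectors, $\|\cdot\|$ is the Euclidean norm, and products and moduli are taken entrywise.

### 2.1. The series

Let

$$X_t=\sum_{k\in\mathbb Z}\psi_kZ_{t-k},\qquad Z_t=\nu_t\xi_t,\qquad \nu_t=B_tU_t/\sqrt\rho .\tag{2.1}$$

The three sequences $B,U,\xi$ are independent, and each is i.i.d. Here $B_t$ is Bernoulli$(\rho)$, $\xi_t$ is standard normal, and $U_t>0$ satisfies

$$EU_t^2=1,\qquad EU_t^{-1}<\infty,\qquad E\exp(cU_t^2)<\infty\ \text{ for some }c>0 .$$

The innovation law does not depend on $n$, and the law of $U_t$ need not be known. The choice $U_t=1$ gives the Bernoulli–Gaussian model of seismic deconvolution (Kormylo and Mendel (1982)). Exponential $U_t^2$ gives double exponential impulses.

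With $\psi(\omega)=\sum\psi_ke^{-ik\omega}$ we have $f=|\psi|^2/(2\pi)$. For $r>1/2$ and $A\ge2$, let

$$\Psi^r(A)=\Big\{\psi:\ \psi_k\in\mathbb R,\ \ \sum_k(1+|k|)^{2r}\psi_k^2\le A^2,\ \ \inf_\omega|\psi(\omega)|\ge1/A\Big\}.$$

These series have summable cumulants of every order, so the limit theorem behind (1.1) applies to them.

Before the periodogram is computed, we allow the data to be perturbed by arbitrary errors with root mean square at most $\sigma_n$. The basic case is $\sigma_n=0$.

### 2.2. Admissible vectors

Let $\mathbb D$ be the group of maps $t\mapsto s\pm t$ of $\mathbb Z_n$. These maps act on vectors. Together with a change of sign they form a group $\pm\mathbb D$ that preserves $|\hat x|$.

Call $S\subset\mathbb Z_n$ *regular* if

$$\max_j\Big|\sum_t(1_S(t)-\rho)e^{-it\omega_j}\Big|\le\sqrt nL,\qquad \max_{\phi\in\mathbb D\setminus\{\mathrm{id}\}}|S\cap\phi S|\le2\rho^2n.\tag{2.2}$$

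By the bounded differences inequality, the support of $Z=(Z_1,\dots,Z_n)$ is regular with probability tending to one.

Let $K=\lfloor n/L^a\rfloor$, where $a\ge8$ is an absolute constant fixed in the Appendix. Call $y\in\mathbb R^n$ *admissible* if it vanishes outside the union of a regular set and at most $K$ further points. Let $\mathcal P_K$ be the space of cosine polynomials of degree at most $K$. We identify a function of frequency with its vector of values at the $\omega_j$.

### 2.3. The estimator

Put $\alpha_j=\{2\pi I(\omega_j)\}^{1/2}$. As a pilot estimator of $|\psi|^2$, take the Fejér mean

$$\tilde\alpha^2(\omega)=\sum_{|k|<\lfloor L\rfloor}\Big(1-\frac{|k|}{\lfloor L\rfloor}\Big)e^{-ik\omega}\,\frac1n\sum_j\alpha_j^2e^{ik\omega_j}.$$

Let $(P,y)$ minimize

$$\big\|P\alpha-|\hat y|\big\|\tag{2.3}$$

over admissible $y$ and over $P\in\mathcal P_K$ with $\sup_\omega|P\tilde\alpha-1|\le\rho/2$. Thus we look for a smooth gain that turns the periodogram into the periodogram of a sparse vector. With $s=n^{-1/2}\|P\alpha\|$, define

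$$\tilde g=\ln\frac{s^2}{2\pi P^2},\qquad \tilde Z=y/s.\tag{2.4}$$

If the feasible set is empty, set both to zero. The construction depends on $\rho$, but not on $r$, $A$, $\sigma_n$ or the law of $U_t$.

## 3. Minimax Convergence Rates

Let $\|h\|_0$ denote the $L^2[0,\pi]$ distance from $h$ to the constants. It measures error in the shape of the spectrum.

### 3.1. Asymptotic results

**Theorem 1.** *There is an absolute constant $\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$ and $r>1/2$, and let $\sigma_n=O(n^{-c})$ for some $c>0$. Then, for some $C=C(\rho,r)$ and uniformly over $\psi\in\Psi^r(A)$,*

$$\|\tilde g-g\|_0=O_P\big((n^{-r}+\sigma_n)L^C\big),\qquad \|\tilde g-g\|_{L^2}=O_P\big(n^{-1/2}+\sigma_nL^C\big).$$

*If $\sigma_n=0$, then also $\min_{\phi\in\pm\mathbb D}\|\phi\tilde Z-Z\|=O_P(1)$.*

The last assertion bounds the total squared error over all $n$ innovations.

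**Theorem 2.** *Let $r>1/2$, $A\ge2$ and $\sigma_n=0$. There is $c>0$ such that, for large $n$, every estimator $g^*$ based on $X_1,\dots,X_n$ satisfies*

$$\sup_{\Psi^r(A)}\mathbb P\big(\|g^*-g\|_{L^2}\ge cn^{-1/2}\big)\ge\tfrac14,\qquad \sup_{\Psi^r(A)}\mathbb P\big(\|g^*-g\|_0\ge cn^{-r}\big)\ge\tfrac14 .$$

**Corollary 1.** *Let $\rho\le\rho_0$ and $\sigma_n=0$. Let $g$ range over the even functions in a ball of the periodic Besov space $B^r_{p,q}$, where $p,q\ge1$ and $r>\max(1/2,1/p)$, and let $\psi$ be the corresponding minimum-phase filter. Then $\|\tilde g-g\|_{L^2}^2=O_P(1/n)$ uniformly.*

**Corollary 2.** *Let $\rho\le\rho_0$ and $\sigma_n=0$. Let $\psi$ be a fixed ARMA filter, of unknown orders, with no zero or pole on the unit circle. Then $\|\tilde g-g\|_0=O_P(\exp(-cn/L^a))$ for some $c=c(\psi)>0$.*

### 3.2. Stable recovery from Fourier magnitudes

Theorem 1 follows from the next result. Fix $\Lambda\ge1$ and a non-random $P_0\in\mathcal P_K$ with $1/\Lambda\le P_0\le\Lambda$. Put $\mathcal B=\{P/P_0:P\in\mathcal P_K\}$.

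**Theorem 3.** *For $0<\rho\le\rho_0$ there is $a'=a'(\rho)$ such that, with $\zeta=L^{-a'}$, the following holds with probability tending to one, uniformly in $P_0$. Suppose that*

- *$x=Z+v$, where $v$ has at most $K$ non-zero entries and $\|\hat v\|_\infty\le\zeta^2$;*
- *$y$ is admissible;*
- *$b\in\mathcal B$ and $\|b-1\|_\infty\le\rho$.*

*Then there are $\lambda\in[1/2,2]$ and $\phi\in\pm\mathbb D$ with*

$$\|\lambda\phi y-x\|+\|\lambda b-1\|\le\zeta^{-3}\Big(\big\||\hat y|-b|\hat x|\big\|+\exp(-n)\Big).\tag{3.1}$$

*The same event works for all $v$, $y$ and $b$.*

**Remark 1.** The rate $1/n$ comes only from the overall scale, which must be estimated from the sizes of the impulses.

**Remark 2.** Infinite precision is not needed. By Theorem 1, the parametric rate survives rounding or background noise of size $n^{-1/2}L^{-C}$. We claim no gain for a fixed positive noise level.

**Remark 3.** The results do not contradict the upper bounds of Pensky, Vidakovic and De Canditiis (2007). They show that the benchmark used there is not a lower bound for periodogram-based estimation under (2.1).

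## 4. Comparisons

It is known that atoms in the innovation law can be exploited when the series itself is observed; see Gamboa and Gassiat (1996). Such deconvolution methods use the Fourier phases. In Theorem 1 the phases are never observed.

Recovering a sparse vector from its $n$ Fourier magnitudes is the crystallographic phase retrieval problem. The closest results known to us are these.

- Bendory and Edidin (2020) conjecture generic uniqueness up to linear sparsity and approach it by counting dimensions.
- Edidin and Suresh (2023) prove uniqueness when the vector is sparse in a generic basis.
- Ghosh and Rigollet (2023) work in the standard basis. They obtain local stability for certain random signals with up to about $n/L^5$ non-zero entries, and they also use a uniform uncertainty principle.
- Jaganathan, Oymak and Hassibi (2017) prove generic uniqueness from an oversampled transform, which contains more information.

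Theorem 3 is global and quantitative, allows linearly many non-zero entries in the standard basis, and tolerates an unknown gain. It concerns random vectors and admissible competitors, so it does not settle the conjecture of Bendory and Edidin.

The proof is a quantitative dimension count. If a false solution exists, the tangent spaces of the magnitude map at the true and false solutions are usually transversal. The false solution then imposes many constraints on the continuous amplitudes of $Z$, and their cost outweighs the number of possible false supports. The remaining false solutions differ from the truth at few frequencies, and an uncertainty principle excludes them.

Several tools are borrowed. Setting aside a small independent part of the randomness is the familiar device of sprinkling. Lemma 4 uses Maurey's empirical method, as in Rudelson and Vershynin (2008). Lemma 2 is related to the asymptotic freeness results of Tulino, Caire, Shamai and Verdú (2010) and Anderson and Farrell (2014). In our setting the time-domain and frequency-domain matrices are dependent.

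## 5. Conclusions

For linear processes with sufficiently sparse innovations of the form (2.1), the periodogram determines the innovations up to shift, reversal, sign and a bounded total error. It then attains the minimax rates of the full sample, exactly for $g$ and up to logarithms for its shape. Asymptotic independence of finitely many ordinates therefore does not determine how accurately a log-spectrum can be estimated from the periodogram.

Our bounds hold in probability, and $\rho_0$ is not evaluated. A count of dimensions suggests that the threshold is $1/2$, but we do not prove this. We also do not know whether a polynomial-time method can attain these rates.

## Appendix: Proofs

Until the proof of Theorem 1, $c$ and $C$ denote positive absolute constants, and subscripts indicate other dependence. We fix a small absolute $\epsilon$, then $a$, then $\rho_0$ small in terms of $\epsilon$, and finally a large $a'(\rho)\ge20a$. The sample size is large, and "w.h.p." means with probability tending to one.

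Put $N=\rho n$, and let $\Pi_S$ be the projection onto $\mathbb R^S$. We often use the following consequence of the singular value decomposition:

$$\text{an operator }Q\text{ has norm at most }\tau\text{ on a subspace of codimension at most }\|Q\|_{HS}^2/\tau^2.\tag{A.1}$$

A *symbol* is a complex vector $h$ with $h_{-j}=\bar h_j$. Define $J_hx=\sqrt2\,\mathrm{Re}(\bar h\hat x)$. Then

$$\|J_h\|\le\sqrt2\|h\|_\infty,\qquad \|J_hx\|\le\sqrt2\|h\|\|\hat x\|_\infty,\qquad \|J_h\Pi_S\|_{HS}^2\le2|S|\|h\|^2/n.\tag{A.2}$$

For two symbols, the $(s,t)$ entry of $J_h^*J_k$ is $p(s-t)+q(s+t)$, where

$$p(t)=\frac1n\sum_jh_j\bar k_je^{it\omega_j},\qquad q(t)=\frac1n\sum_jh_jk_je^{it\omega_j},\qquad \|p\|^2=\|q\|^2=\frac{\|hk\|^2}{n}.\tag{A.3}$$

For regular $S$, the overlap bound in (2.2) therefore gives

$$\big\|\Pi_SJ_h^*J_k\Pi_S-n^{-1}\langle h,k\rangle\Pi_S\big\|_{HS}^2\le8\rho^2\|hk\|^2.\tag{A.4}$$

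From now on $S$ is the support of $\nu$. By the inequalities of Bernstein and Markov, w.h.p. $S$ is regular, $\max\nu_t\le L$, at most $K$ points of $S$ have $\nu_t<L^{-a-1}$, and

$$\max_j\Big|\sum_t(\nu_t^2-1)e^{-it\omega_j}\Big|\le\sqrt nL.\tag{A.5}$$

We also use the uniform uncertainty principle of Candès and Tao (2006). For a set $S$ chosen by independent Bernoulli$(\rho)$ trials with fixed $\rho$, it gives w.h.p.

$$\|\Pi_Sx\|^2\le2\rho\|x\|^2\quad\text{whenever }\hat x\text{ has at most }n/L^7\text{ non-zero entries}.\tag{A.6}$$

Condition on a $\nu$ with these properties. Then $Z$ is Gaussian. By (A.5), its covariance matrix in the real Fourier basis differs from the identity by at most $2L/\sqrt n$ in each entry.

Write $Z=\sqrt{1-\zeta^2}\,Z^0+\zeta Z^1$, where $Z^0$ and $Z^1$ are conditionally independent copies of $Z$. W.h.p.,

$$\|Z^0\|\le2\sqrt n,\qquad \|\hat Z^0\|_\infty\le L,\qquad \|\hat Z-\hat Z^0\|_\infty\le\zeta L .$$

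Define

$$w=1/\max(|\hat Z^0|,\sqrt\rho),\qquad u=w\hat Z^0 .$$

Thus $1/L\le w\le\rho^{-1/2}$ and $|u|\le1$.

**Lemma 1.** *Let $Y\sim N(0,I+B)$ in $\mathbb R^d$, with $|B_{ij}|\le\beta$. Let $f_1,f_2,\dots$ be functions of disjoint blocks of coordinates, each bounded by one. Suppose that $k$ of them are even and have mean zero under the standard normal law. Then $|E\prod f_i(Y)|\le2(Cd^2\beta)^k$.*

**Proof of Lemma 1.** Let $F(z)$ be the integral of $\prod f_i$ against the normal density with covariance $I+zB$. For complex $|z|\le c/(d^2\beta)$ we have $\|zB\|\le c/d$. On this disc $F$ is analytic and bounded by 2.

By the heat equation, $F^{(m)}(0)$ is a sum of integrals of $\prod f_i$ against derivatives of order $2m$ of the standard normal density. If $m<k$, then in each term one of the $k$ special blocks receives at most one derivative, and the term vanishes. The Schwarz lemma gives the claim. ∎

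**Lemma 2.** *W.h.p. $\|u\|^2\ge(1-2\rho)n$ and, for every regular $S'$, the inequality $\|J_uH\|\ge\|H\|/2$ holds on a subspace of $\mathbb R^{S\cup S'}$ of codimension at most $C(K+\rho|S'\setminus S|)$.*

**Proof of Lemma 2.** Let $z$ be standard complex normal. Put $m_0=E\min(1,|z|^2/\rho)\ge1-\rho$ and $M=J_u^*J_u-m_0I$.

In the Fourier basis, $M$ is block diagonal. For $2j\ne0$ in $\mathbb Z_n$, its block on $\{j,-j\}$ is

$$m(\hat Z_j^0)=\begin{pmatrix}|u_j|^2-m_0&u_j^2\\ \bar u_j^2&|u_j|^2-m_0\end{pmatrix}.$$

The function $m$ is even and $\|m\|\le2$. By rotation invariance, $E\,m(z)^i=\mu_iI$ for scalars $\mu_i$, and $\mu_1=0$. Put $M_i=M^i-\mu_iI$ and $\Pi^\circ=\Pi_S-\rho I$.

Let $l=\lceil a\ln L\rceil$. We claim that, for $k\ge1$ and positive integers with $i_1+\dots+i_k\le2l$,

$$\big|E\operatorname{tr}(\Pi^\circ M_{i_1}\cdots\Pi^\circ M_{i_k})\big|\le(ClL)^{Cl}=n^{o(1)}.\tag{A.7}$$

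To see this, expand the trace in the Fourier basis. Each factor $M_i$ selects a class $\{j,-j\}$, and each entry of $\Pi^\circ$ is at most $L/\sqrt n$. Consider a pattern of coincidences in which exactly $k_1$ classes with $2j\ne0$ occur once. It has at most $(k+k_1)/2$ distinct classes with $2j\neq0$, so it accounts for at most $C^kn^{(k+k_1)/2}$ terms. By Lemma 1, each term has expectation at most $C^l(L/\sqrt n)^k(Ck^2L/\sqrt n)^{k_1}$ in modulus. The powers of $n$ cancel, and there are at most $(k+2)^k$ patterns. This proves (A.7).

In the same way, $\operatorname{tr}\Pi^\circ$ and $E\operatorname{tr}M_i$ are $O(n^{1/2+o(1)})$.

Now expand $\operatorname{tr}(\Pi_SM)^{2l}$ using $\Pi_S=\Pi^\circ+\rho I$. Shorten the resulting words by cyclicity and by the identities

$$(\Pi^\circ)^2=(1-2\rho)\Pi^\circ+\rho(1-\rho)I,$$

$$M_iM_k=M_{i+k}-\mu_kM_i-\mu_iM_k+(\mu_{i+k}-\mu_i\mu_k)I .$$

This leaves a multiple of $\operatorname{tr}I$ and traces of the kinds just bounded. The coefficients have total size $\exp(Cl^2)=n^{o(1)}$.

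The same reduction applies to a projection $\mathsf p$ of trace $\rho$ and a freely independent variable $\mathsf m$ with moments $\mu_i$ (Voiculescu, Dykema and Nica (1992)). There all the other traces vanish. Hence the coefficient of $\operatorname{tr}I$ is the $2l$-th moment of $\mathsf{pmp}$.

In the free product space, let $\mathsf q$ project onto the words that begin with a letter from the algebra of $\mathsf p$. Then $\mathsf{qmq}=0$ and $\|\mathsf p(1-\mathsf q)\|^2=\rho$, so $\|\mathsf{pmp}\|\le4\sqrt\rho$. Consequently

$$E\operatorname{tr}(\Pi_SM\Pi_S)^{2l}\le n(4\sqrt\rho)^{2l}+n^{1/2+o(1)} .$$

For small $\rho$, Markov's inequality shows that w.h.p. $\Pi_SM\Pi_S$ has at most $K$ eigenvalues outside $[-1/8,1/8]$.

It remains to add the coordinates in $S'\setminus S$. By (A.3), $M_{st}=p(s-t)+q(s+t)$, where $p$ and $q$ are now formed from $|u|^2-m_0$ and $u^2$. Both have norm at most one. Each of their entries has mean $O(L/\sqrt n)$ by Lemma 1, and is $C_\rho L/\sqrt n$-Lipschitz in the underlying standard normal vector. Gaussian concentration gives $\|p\|_\infty+\|q\|_\infty\le n^{-1/4}$ w.h.p. The bound on $p(0)$ proves the first assertion.

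For any regular $T$, Parseval's identity and (2.2) give

$$\sum_s\Big(\sum_{t\in T}q(s+t)^2-\rho\|q\|^2\Big)^2\le nL^2\sum_tq(t)^4\le\sqrt nL^2,$$

and likewise for $p$. Taking $T=S$ and $T=S'$, we obtain $\sum_{t\in S\cup S'}M_{st}^2\le C\rho$ for all but $K$ values of $s$.

Delete the exceptional values from $S'\setminus S$. The part of the remaining matrix outside $S\times S$ has squared Hilbert–Schmidt norm at most $C\rho|S'\setminus S|$. By (A.1), $M\ge-1/4$ on a subspace of the stated codimension. On that subspace $J_u^*J_u\ge1/4$. ∎

**Lemma 3.** *Let $h\ne0$ be a symbol with $\langle h,u\rangle^2\le\rho n\|h\|^2$. Put*

$$\operatorname{sp}(h)=\min\big(N,\ \|h\|^2/\|h\|_\infty^2\big).$$

*There is a subspace of $\mathbb R^S$ of dimension at least $c\operatorname{sp}(h)$ on which*

$$\|J_hG\|^2\ge\frac{\|h\|^2}{4n}\|G\|^2+100\|\Pi_SJ_u^*J_hG\|^2 .$$

**Proof of Lemma 3.** Put $\mu=\|h\|^2/n$, $R=\Pi_SJ_h^*J_h\Pi_S$ and $Q=\Pi_SJ_u^*J_h\Pi_S$. Then

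$$\operatorname{tr}R=|S|\mu+\frac1n\operatorname{Re}\sum_j\bar h_j^2\sum_{s\in S}e^{-2is\omega_j}\ge(1-o(1))N\mu .$$

Here we used (2.2) and the non-negativity of the terms with $2j=0$. By (A.4),

$$\|Q\|_{HS}^2\le C\rho N\mu,\qquad \|R\|_{HS}^2\le C(N\mu)^2/\operatorname{sp}(h).$$

The operator $R-100Q^*Q-(\mu/4)I$ on $\mathbb R^S$ has trace at least $N\mu/2$ and is bounded above by $R$. If it has $k$ positive eigenvalues, then $\sqrt k\|R\|_{HS}\ge N\mu/2$. Take the span of the corresponding eigenvectors. ∎

**Lemma 4.** *There is an absolute $c_1>0$ such that w.h.p.*

$$\big\||\hat x+\hat D|-b|\hat x|\big\|\ge c_1(\|D\|+\|b-1\|)-\exp(-2n)$$

*whenever $\|\hat x-\hat Z^0\|_\infty\le1/L$, the vector $D$ has at most $n/L^7$ non-zero entries, $\|D\|\le n$, and $b\in\mathcal B$ satisfies $\|b-1\|_\infty\le1/2$.*

**Proof of Lemma 4.** For $\theta=(\theta_1,\theta_2)\in\mathbb C\times[-\frac12,\frac12]$, put $|\theta|=|\theta_1|+|\theta_2|$ and

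$$\Phi_\theta(z)=\chi(|z|)\,\big||z+\theta_1|-(1+\theta_2)|z|\big| .$$

Here $\chi$ is the tent function of height one on $[1,2]$.

The functions $\Phi_\theta/|\theta|$ are uniformly bounded and uniformly Lipschitz in $z$, and $\Phi_\theta(z)$ is 2-Lipschitz in $\theta$. Moreover $E\Phi_\theta(z)\ge c|\theta|$ for standard complex normal $z$. This follows by compactness, since $\Phi_\theta/|\theta|$ is not identically zero, and neither are its limits as $|\theta|$ tends to zero or infinity.

Let $\theta^j=(\hat D_j,b_j-1)$, and choose a power of two $R$ with $R/2<\|D\|+\|b-1\|\le R$. Only $O(n)$ values of $R$ matter. For dyadic $\tau\in[R/(20\sqrt n),R]$, let $n_\tau=\#\{j:|\theta^j|\ge\tau\}$. Then $\sum_\tau\tau^2n_\tau\ge cR^2$.

There are $O(L)$ levels, so we may discard those with $n_\tau<R^2/(\tau^2L^2)$. Both $\hat D$ and $P_0(b-1)$ are transforms of vectors with at most $n/L^7$ non-zero entries. These vectors have $\ell^1$ norm at most $C_\Lambda R\sqrt n\,L^{-7/2}$. In particular, $R^2/\tau^2\ge c_\Lambda L^7$ on every remaining level.

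Sample $C_\Lambda L^{-6}R^2/\tau^2$ coordinates of each vector, with probabilities proportional to their moduli. By Hoeffding's inequality, some such sample approximates the transform uniformly within any prescribed constant multiple of $\tau$. After taking real parts and truncating the second component to $[-\frac12,\frac12]$, we obtain a non-random family of sequences $(\vartheta^j)$ with two properties. Its log-cardinality is at most $C_\Lambda L^{-5}R^2/\tau^2$. For every $(D,b)$ it has a member with $\max_j|\vartheta^j-\theta^j|\le c'\tau$, where $c'$ is a sufficiently small absolute constant.

For a member of the family, let $T=\{j:|\vartheta^j|\ge\tau/2\}$, and suppose that $|T|\ge R^2/(\tau^2L^2)$. The sum

$$\sum_{j\in T}\Phi_{\vartheta^j}(\hat Z_j^0)/|\vartheta^j|$$

has mean at least $c|T|$, and it is $CL\sqrt{|T|}$-Lipschitz in the underlying standard normal vector. It falls below half its mean with probability at most $\exp(-cL^{-4}R^2/\tau^2)$. A union bound over the family, $\tau$ and $R$ shows that w.h.p. this never happens.

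The summands are bounded, so $\Phi_{\vartheta^j}(\hat Z^0_j)\ge c\tau$ on a fixed fraction of $T$. By the Lipschitz bounds, $\Phi_{\theta^j}(\hat x_j)\ge c\tau$ for at least $cn_\tau$ indices. Summing over the levels gives $\sum_j\Phi_{\theta^j}(\hat x_j)^2\ge cR^2$. ∎

**Proof of Theorem 3.** Condition further on a $Z^0$ that satisfies the preceding bounds and Lemmas 2 and 4. Call $(Z,v,y,b)$ a *counterexample* if $Z\in\mathbb R^S$, $\|\hat Z-\hat Z^0\|_\infty\le\zeta L$, the hypotheses of the theorem hold, and (3.1) fails for all $\lambda$ and $\phi$. We show that the set of $Z$ occurring in a counterexample has conditional probability $o(1)$. All sets used below can be taken semialgebraic, so they are measurable.

**Step 1: Normalization.** Put

$$e=|\hat y|-b|\hat x|,\qquad \Delta=\|y-x\|+\|b-1\|,\qquad \Omega=\{j:|e_j|>\zeta\}.$$

Since $\Delta\le\|e\|+C\sqrt n$, the failure of (3.1) gives $\|e\|\le C\zeta^3\sqrt n$. Hence $|\Omega|\le\|e\|^2/\zeta^2\le K$.

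Let $w'=w1_{\Omega^c}$ and $\tilde u=w'\hat y$. Outside $\Omega$ we have $\big||\tilde u|-|u|\big|\le2\rho$. Replace $y$ by the member of its $\pm\mathbb D$-orbit that maximizes $\gamma=\langle\tilde u,u\rangle/n$. Call the counterexample *far* if $\gamma\le1-\epsilon$, and *near* otherwise.

In the near case, also multiply $y$ and $b$ by

$$\lambda=\langle\tilde u,u\rangle/\langle b^2w'\hat x,u\rangle=1+O(\epsilon).$$

Keep $\Omega$ unchanged, and let $e$, $\Delta$ and $\tilde u$ refer to the new pair. In both cases,

$$\|e\|+\exp(-n)\le2\zeta^3\Delta,\qquad \Delta\le C\sqrt n,\qquad \|b-1\|_\infty\le1/2.\tag{A.8}$$

Let $y$ be supported on $S'\cup T_0$, with $S'$ regular and $|T_0|\le K$. Put $t=|S\setminus S'|$. Regularity gives $|S'\setminus S|\le t+K$.

For a near counterexample, define the symbol

$$F=w'(\hat y-b^2\hat x).$$

The choice of $\lambda$ gives $\langle F,u\rangle=0$. Also $\|F\|_\infty\le3$ and $\|F\|^2\le C\epsilon n$. The triangle inequality gives $|b^2-b||\hat x|\le|\hat y-b^2\hat x|+|e|$. Hence, entrywise,

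$$|(b-1)\hat x|+|\hat y-\hat x|\le C\big(|\hat y-b^2\hat x|+|e|\big).\tag{A.9}$$

Multiply by $w'$, and use $|\Omega|\le K$ and $\|\hat x-\hat Z^0\|_\infty\le2\zeta L$. This yields

$$\|\tilde u-u\|^2+\|b^2w'\hat x-u\|^2\le C(\|F\|^2+K).\tag{A.10}$$

On the omitted frequencies,

$$\|(\hat y-b^2\hat x)1_\Omega\|\le CL\sqrt{|\Omega|}+\|e\|\le CL\zeta^2\Delta.\tag{A.11}$$

Lemma 4 with $D=0$ bounds $\|b-1\|$ in terms of $\|(b-1)\hat x\|$. Together with (A.8), (A.9), (A.11) and the bounds on $w$, this gives

$$c\Delta/L\le\|F\|\le C_\rho\Delta.\tag{A.12}$$

**Step 2: Transversal counterexamples are improbable.** For $\kappa\in\{0,1\}$, set

$$h=w'(\kappa\hat y-b^2\hat x),\qquad z=y-\kappa x .$$

If $\kappa=0$, put $\Delta_\kappa=\sqrt n$ and $Y=S'\cup T_0$. If $\kappa=1$, put $\Delta_\kappa=\Delta$ and $Y=S\cup S'\cup T_0\cup\operatorname{supp}v$. In both cases $z\in\mathbb R^Y$, and

$$\|z\|+\|b-1\|+\|\kappa-b^2\|\le C\Delta_\kappa,\qquad \|h\|\le C_\rho\Delta_\kappa .$$

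Let $c_0=\sqrt\epsilon/4$. For an integer $d\ge K$, call a counterexample *$d$-transversal* if both of the following conditions hold.

(i) $|S\triangle S'|+\|\tilde u-u\|^2\le d/\rho^2$.

(ii) For some $\kappa$, there are a subspace $\mathcal H\subset\mathbb R^Y$ of codimension at most $d$ and a subspace $\mathcal U\subset\mathbb R^S$ of dimension at least $100d$ such that

$$\|J_{\tilde u}H+J_hG\|\ge c_0\|H\|+L^{-4}n^{-1/2}\Delta_\kappa\|G\|,\qquad H\in\mathcal H,\ G\in\mathcal U.\tag{A.13}$$

Fix $d$. We partition the $d$-transversal counterexamples in several stages.

First record $\kappa$, the dyadic order of $\Delta_\kappa$, and the sets $\Omega$, $S'$, $T_0$ and $\operatorname{supp}v$. Record also the real and imaginary parts of $\tilde u-u$, rounded toward zero to multiples of $c_0/100$. By (i), these data involve only $C_\rho d$ positions. Since $n/d\le2L^a$, the number of records is at most $L^{C_\rho d}$. This is at most $\zeta^{-d}$ when $a'$ is large.

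Within a record, write $\Delta_\kappa$ for the common dyadic order, and put $\eta=\zeta^2\Delta_\kappa$. Split each record into at most $(C/\zeta^2)^{K+1}$ classes, in each of which $b$ varies by at most $\eta$ in norm.

For two members of a class, put $G=x_2-x_1$ and $H=z_2-z_1$. Then $\|\hat G\|_\infty\le4\zeta L$. The difference of their values of $w'(|\hat y|^2-b^2|\hat x|^2)$ equals

$$\operatorname{Re}\big[\overline{(\tilde u_1+\tilde u_2+\kappa w'\hat G)}\,\hat H\big]+2\operatorname{Re}(\bar h_1\hat G)+(\kappa-b_1^2)w'|\hat G|^2-(b_2^2-b_1^2)w'|\hat x_2|^2 .$$

This difference has norm at most $C(\|e_1\|+\|e_2\|)\le\eta$. The last two terms have norm at most $C_\rho L^2\eta$. Because the rounded symbols agree throughout the class, for every member $*$ of the class we obtain

$$\|J_{\tilde u_*}H+J_{h_1}G\|\le\tfrac12c_0\|H\|+L^3\eta.\tag{A.14}$$

Choose a reference member $*$. Split the class into at most $(C/\zeta^2)^d$ subclasses, in each of which the projection of $z$ onto $\mathcal H_*^\perp$ varies by at most $\eta$. In a subclass, (A.13) with $G=0$, (A.14) and (A.2) give

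$$\|H\|\le C_\rho\big(\|h_1\|\|\hat G\|_\infty+L^3\eta\big)\le L^2\zeta\Delta_\kappa .$$

We also have

$$h_2-h_1=w'\big[\kappa\hat H+(\kappa-b_1^2)\hat G-(b_2^2-b_1^2)\hat x_2\big].$$

Therefore $\|h_2-h_1\|\le L^3\zeta\Delta_\kappa$ throughout the subclass.

Choose a new reference $*$ in each subclass. Split once more, in the same way, using its own $\mathcal H_*$. Call the resulting pieces *cells*. There are at most $\zeta^{-9d}$ cells in all.

Take two members of a cell with $Z_2-Z_1\in\mathcal U_*$. In (A.14), replace $h_1$ by $h_*$, then $G$ by $Z_2-Z_1$, and then $H$ by its projection onto $\mathcal H_*$. By (A.2) and $\|\hat v_i\|_\infty\le\zeta^2$, the total error is at most $CL^4\eta$. Comparison with (A.13) gives

$$\|Z_2-Z_1\|\le CL^8\zeta^2\sqrt n\le\zeta^{3/2}\sqrt n.\tag{A.15}$$

Restrict $\mathcal U_*$ to the vectors that vanish wherever $\nu_s<L^{-a-1}$. The resulting space has dimension $k\ge99d$. Condition on the projection of $Z$ onto its orthogonal complement. The remaining component is Gaussian, with precision matrix at most $(L^{a+1}/\zeta)^2I$.

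By (A.15), membership in the cell confines this component to a ball of radius $\zeta^{3/2}\sqrt n$. Since $a'\ge20a$, the cell has probability at most

$$\big(C\zeta^{1/2}L^{a+1}\sqrt{n/k}\big)^k\le\zeta^{k/3}\le\zeta^{33d}.$$

Thus a transversal counterexample exists with probability at most $\sum_{d\ge K}\zeta^{24d}=o(1)$.

**Step 3: Three sources of transversality.**

*Case 1: the counterexample is far.* Take $\kappa=0$. By (A.3), the matrix $Q=\Pi_SJ_u^*J_{\tilde u}\Pi_{S'}$ has entries

$$Q_{ss'}=\sum_{\phi\in\mathbb D}\gamma_\phi1\{s=\phi s'\},$$

where $\sum\gamma_\phi^2\le3$. Our normalization gives $|\gamma_\phi|\le\gamma$.

Call $\phi$ large if $|S\cap\phi S'|\ge\rho^{1/3}N$. Two distinct sets $\phi S'$ meet in at most $2\rho N$ points. So any $k$ of the overlaps with $S$ sum to at most $|S|+k^2\rho N$. It follows that there are at most $3\rho^{-1/3}$ large maps, and that their overlaps sum to at most $(1+C\rho^{1/3})N$.

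Distinct maps agree at no more than two points. Hence the part of $Q$ coming from the large maps has squared Hilbert–Schmidt norm at most $\gamma^2(1+C\rho^{1/3})N+C_\rho$. For the remaining part the bound is $6\rho^{1/3}N$. Thus

$$\|Q\|_{HS}\le(\gamma+C\rho^{1/6})\sqrt N\le(1-\epsilon/2)\sqrt N .$$

By (A.1), $\|Q^*G\|\le(1-\epsilon/4)\|G\|$ on a subspace of $\mathbb R^S$ of dimension at least $\epsilon N/5$.

By (A.4) and (A.1), the Gram matrices of $J_u$ on $\mathbb R^S$ and of $J_{\tilde u}$ on $\mathbb R^{S'}$ are at least $1-\rho^{1/4}$ on subspaces of codimension $C\sqrt\rho N$. With $H$ and $G$ restricted to these subspaces,

$$\|J_{\tilde u}H-J_uG\|^2\ge(\epsilon/8)(\|H\|^2+\|G\|^2).$$

Impose also $\hat G=0$ on $\Omega$. Then $\|J_hG+J_uG\|\le C\rho\|G\|$. For small $\rho$, conditions (i) and (ii) hold with $d=\lceil C\sqrt\rho N\rceil$.

*Case 2: the counterexample is near and $t\ge C_2(K+\rho\|F\|^2)$.* Again take $\kappa=0$. On $\mathbb R^{S'}\oplus\mathbb R^{S\setminus S'}$, compare the map $(H,G)\mapsto J_{\tilde u}H+J_hG$ with $J_u(H-G)$. By (A.2) and (A.10), their difference has squared Hilbert–Schmidt norm at most $C(K+\rho\|F\|^2)$.

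By Lemma 2 and (A.1), the first map is bounded below by $1/4$ on a subspace of codimension at most

$$d=\lceil C(K+\rho t+\rho\|F\|^2)\rceil .$$

Intersect this subspace with the two summands to obtain $\mathcal H$ and $\mathcal U$. Enlarge $C$ to account for $T_0$. If $C_2$ is large and $\rho$ is small, then $t\ge101d$. Hence (i) and (ii) hold.

*Case 3: the counterexample is near, Case 2 fails, and $F$ has a widely spread part.* Precisely, suppose that there is a symmetric set $\Gamma$ of frequencies, possibly empty, such that $F'=F1_{\Gamma^c}$ satisfies

$$|\Gamma|\le n/L^7,\qquad \|F'\|\ge\|F\|/L^2,\qquad \operatorname{sp}(F')\ge C_3(K+\rho\|F\|^2+|\Gamma|).\tag{A.16}$$

Take $\kappa=1$, so that $h=F$. Since $\langle F,u\rangle=0$,

$$|\langle F',u\rangle|\le\sqrt{|\Gamma|}\,\|F\|\le L^{-3/2}\sqrt n\,\|F'\| .$$

So Lemma 3 applies to $F'$. Let $\mathcal U$ consist of the vectors in the resulting subspace with $\hat G=0$ on $\Gamma$. On $\mathcal U$ we have $J_FG=J_{F'}G$.

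By Lemma 2, (A.1), (A.2) and (A.10), there is a subspace $\mathcal H\subset\mathbb R^S$ on which

$$\|J_uH\|\ge\|H\|/2,\qquad \|J_{\tilde u-u}H\|\le\|H\|/8 .$$

Because Case 2 fails, its codimension in $\mathbb R^Y$ is at most $d=\lceil C(K+\rho\|F\|^2)\rceil$.

For $H\in\mathcal H$ and $G\in\mathcal U$, Lemma 3 gives $|\langle J_uH,J_FG\rangle|\le\|H\|\|J_FG\|/10$. It follows that

$$\|J_{\tilde u}H+J_FG\|\ge\tfrac18\|H\|+\tfrac14\|J_FG\|\ge\tfrac18\|H\|+cL^{-3}n^{-1/2}\Delta\|G\| .$$

The last step uses Lemma 3, (A.16) and (A.12). If $C_3$ is large, then $\dim\mathcal U\ge c\operatorname{sp}(F')-|\Gamma|\ge100d$. Hence (i) and (ii) hold.

The constants $C_2$ and $C_3$ do not depend on $\epsilon$, $a$ or $\rho$.

**Step 4: There are no other counterexamples.** Suppose that a near counterexample falls under neither Case 2 nor Case 3. Taking $\Gamma=\emptyset$ in (A.16), we get

$$\min(N,\|F\|^2/9)<C_3(K+\rho\|F\|^2).$$

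Since $\rho\|F\|^2\le C\epsilon N$, the right side is below $N$ when $\epsilon$ is small. For small $\rho$, it follows that $\|F\|^2\le CK$. Hence $t\le CK$ as well.

Let $\Gamma_i$ be nested symmetric sets containing the $2^iK$ or $2^iK+1$ largest entries of $|F|$. Put $R_i=\|F1_{\Gamma_i^c}\|^2$. As long as $|\Gamma_{i+1}|\le n/L^7$ and $R_{i+1}\ge\|F\|^2/L^4$, the failure of (A.16) gives

$$R_{i+1}\le C2^iK\max_{j\notin\Gamma_{i+1}}|F_j|^2\le C(R_i-R_{i+1}).$$

So $R_i$ decreases geometrically at an absolute rate. It falls below $\|F\|^2/L^4$ within $C\ln L$ steps. Fix the absolute constant $a$ so large that $|\Gamma_i|\le n/L^7$ during all these steps. We obtain a symmetric set $\Gamma$ with

$$|\Gamma|\le n/L^7,\qquad \|F1_{\Gamma^c}\|\le\|F\|/L^2 .$$

Let $D=y-x$. By (A.8), (A.9), (A.11), (A.12) and $w\ge1/L$, we have $\|\hat D1_{\Gamma^c}\|=o(\Delta)$. The uncertainty principle (A.6) then gives

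$$\|\Pi_SD\|\le(\sqrt{2\rho}+o(1))\Delta .$$

The vector $D-\Pi_SD$ has at most $t+3K\le n/L^7$ non-zero entries. Applying Lemma 4 to it,

$$\|e\|\ge c_1\Delta-(1+c_1)\|\Pi_SD\|-\exp(-2n).$$

For small $\rho$, this contradicts (A.8). Every counterexample is therefore transversal, and Step 2 completes the proof. ∎

**Proof of Theorem 1.** Constants may now depend on $\rho$, $r$, $A$ and the law of $U_t$.

*End effects.* Let $\mathsf C$ be the circulant matrix with eigenvalues $\psi(\omega_j)$, and put $V=\mathsf C^{-1}(X-\mathsf CZ)$. Then $\hat X=\psi(\hat Z+\hat V)$. We have

$$(X-\mathsf CZ)_t=\sum_{i\notin[1,n]}\psi_{t-i}Z_i-\sum_{i=1}^nZ_i\sum_{l\ne0}\psi_{t-i+ln}.$$

Every index of $\psi$ here has modulus at least $d_t=\min(t,n+1-t)$. The Cauchy–Schwarz inequality, applied to the sum over $l$, gives $E(X-\mathsf CZ)_t^2\le Cd_t^{-2r}$.

Since $r>1/2$, the functions $1/\psi$ and $1/|\psi|$ have uniformly bounded Sobolev norms of order $r$. In the norm $(\sum_td_t^{2r-1}x_t^2)^{1/2}$, the operator norm of $\mathsf C^{-1}$ is therefore at most

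$$\sum_k|(1/\psi)_k|\,(1+\min(|k|,n))^{r-1/2}\le C\sqrt L .$$

Consequently $\|V\|=O_P(1)$ and $\sum_td_t^{2r-1}V_t^2=O_P(L^2)$.

Let $v$ be the restriction of $V$ to $\{t:d_t\le K/2\}$, and put $x=Z+v$. Then $\|V-v\|=O_P(\sqrt nLK^{-r})$. By the Cauchy–Schwarz inequality, $\|\hat v\|_\infty\le n^{-1/2}\sum|v_t|=O_P(n^{-c})$. So w.h.p. $v$ satisfies the hypothesis of Theorem 3, and $x$ is admissible.

*A feasible point.* Let $P_0\in\mathcal P_K$ be the Fourier partial sum of $1/|\psi|$. Its error is $O(K^{1/2-r})$ uniformly. It is $O(K^{-r})$ in $L^2$, and also in root mean square over the $\omega_j$. The last bound follows by applying the Cauchy–Schwarz inequality to the aliased coefficients.

Put $\eta_n=LK^{-r}+\sigma_n$. Since $\|\hat x\|_\infty=O_P(L)$, we obtain

$$\big\|P_0\alpha-|\hat x|\big\|=O_P(\sqrt n\,\eta_n).\tag{A.17}$$

Each of the $O(L)$ circular sample covariances in $\tilde\alpha^2$ has mean absolute error $O(n^{-1/2}+\sigma_n)$. Fejér means of $|\psi|^2$ converge uniformly over $\Psi^r(A)$. Hence $\sup|P_0\tilde\alpha-1|\to0$ in probability. Thus w.h.p. $(P_0,x)$ is feasible in (2.3), and the minimizer $(P,y)$ satisfies $\|b-1\|_\infty\le\rho$ with $b=P/P_0$.

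*Conclusion.* Minimality and (A.17) give

$$\big\||\hat y|-b|\hat x|\big\|\le\big\||\hat y|-P\alpha\big\|+2\big\|P_0\alpha-|\hat x|\big\|=O_P(\sqrt n\,\eta_n).$$

Let $\delta_n=\zeta^{-3}\eta_n$, so that $\delta_n\le(n^{-r}+\sigma_n)L^{C(\rho,r)}$. Theorem 3 provides $\lambda$ and $\phi$ with

$$\|\lambda\phi y-x\|+\|\lambda P-P_0\|=O_P(\sqrt n\,\delta_n).\tag{A.18}$$

For a trigonometric polynomial of degree below $n/2$, the discrete and continuous mean squares agree. Hence $\|\lambda P-1/|\psi|\|_{L^2}=O_P(\delta_n)$. Both functions are bounded above and below. By (2.4),

$$\|\tilde g-g-2\ln(\lambda s)\|_{L^2}=O_P(\delta_n),$$

which proves the first assertion.

Next, minimality, (A.17) and (A.18) give

$$\lambda s=n^{-1/2}\|x\|+O_P(\delta_n)=1+O_P(n^{-1/2}+\delta_n).$$

Because $r>1/2$, this proves the second assertion.

If $\sigma_n=0$, then $\sqrt n\,\delta_n\to0$. The last assertion follows from (A.18), the estimate for $\lambda s$, and $\|v\|=O_P(1)$. ∎

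**Proof of Theorem 2.** Compare $\psi\equiv1$ with $\psi\equiv\exp(c/\sqrt n)$. Even if $\nu$ is revealed, the Kullback–Leibler divergence between the samples is $O(c^2)$. The log-spectra differ by $2c/\sqrt n$. The two-point testing bound proves the first claim.

For the second claim, take the random filter

$$\psi=1+\sum_{k=1}^{2n}\theta_ke^{-ik\omega},$$

where the $\theta_k$ are independent $N(0,\tau^2)$ variables and $\tau=cn^{-r-1/2}$. For small $c$, w.h.p. $\psi\in\Psi^r(A)$ and $\sum|\theta_k|\le1/2$.

Reveal all the innovations. The sample then consists of $n$ linear functionals of $\theta$. So the conditional covariance of $\theta$ is $\tau^2$ times a projection of rank at least $n$. Two conditionally independent draws satisfy $\|\theta-\theta'\|^2\ge n\tau^2$ w.h.p.

The function $\ln\psi-\ln\psi'$ contains only the harmonics $e^{-ik\omega}$ with $k\ge1$. Its real part therefore has mean zero and carries half of its squared norm. It follows that $\|g-g'\|_0\ge c'n^{-r}$ w.h.p.

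Any estimator is at least half this distance from one of the two draws. Each draw has the same joint law with the data. The Bayes probability of an error of at least $c'n^{-r}/2$ is thus at least $1/2-o(1)$. ∎

**Proof of Corollary 1.** The Besov ball is bounded in a Sobolev space of some order $r'>1/2$. If $g_k$ are the Fourier coefficients of $g$, the minimum-phase filter is

$$\psi=\sqrt{2\pi}\exp\Big(g_0/2+\sum_{k\ge1}g_ke^{-ik\omega}\Big).$$

That Sobolev space is a Banach algebra, so $\psi$ lies in a fixed class $\Psi^{r'}(A')$. Apply Theorem 1. ∎

**Proof of Corollary 2.** The Fourier coefficients of $\psi$, $1/\psi$ and $1/|\psi|$ decay geometrically. In the proof of Theorem 1 we therefore have $EV_t^2\le C\exp(-cd_t)$ and $\sup|P_0-1/|\psi||\le C\exp(-cK)$. So (A.17) holds with $\eta_n=\exp(-cK)$, and the rest of that proof is unchanged. ∎
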